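# A Short Proof of Existence and Penalty Convergence in Optimal Control of the Kirchhoff Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the optimal control problem of Hashemi, Herzog and Surowiec for the stationary Kirchhoff equation. It is posed on a bounded $C^{1,1}$ domain of dimension at most three, with a bounded nonnegative source and nonlocal coefficient, an $H^1$ control cost, and pointwise bounds which keep the control uniformly positive. For a nonempty admissible set, we give a short proof that this problem and its Moreau-Yosida approximations have global minimizers, and that the penalized minimizers converge along a subsequence to a minimizer of the original problem. The convergence is strong. The proof consists of one identity for the difference of two states and one extraction of a subsequence. The same identity yields the differentiability of the control-to-state map and the first-order conditions without the implicit function theorem.

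**Keywords.** PDE-constrained optimization, Kirchhoff equation, nonlocal equation, Lipschitz stability, penalty method

**AMS subject classifications.** 49J20, 49K20, 35J62

## 1 Introduction

This paper concerns the control of the nonlocal boundary value problem

$$
-\bigl(u+b\,\|\nabla y\|_{L^2(\Omega)}^2\bigr)\Delta y=f\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega \tag{1.1}
$$

through its positive coefficient $u$. The functions $f$ and $b$ are bounded and nonnegative; precise hypotheses follow in Section 2. In one dimension, (1.1) describes the equilibrium of a loaded string made of inhomogeneous material.

Figueiredo, Morales-Rodrigo, Santos Júnior and Suárez [4] solved (1.1) by means of a scalar fixed point equation for the Dirichlet energy. For sources of one sign, they deduced uniqueness from the maximum principle and a comparison of energies. Without the sign condition, uniqueness can fail [8, Theorem A]. A control problem with $L^2$ cost was studied in [3].

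Hashemi, Herzog and Surowiec [6] considered an $H^1$ cost and pointwise control bounds, which they relaxed by a Moreau-Yosida penalty. They obtained global minimizers of the original and the penalized problems, and weak subsequential convergence of the latter to the former. This is the main result that we reprove, as Theorem 2.5. Throughout, our comparisons refer to the December 2021 preprint of [6].

The argument in [6] takes the unique solvability of (1.1) from [3]. It derives the continuity of the control-to-state map from weak compactness in $W^{2,q}(\Omega)$, almost everywhere convergent subsequences, dominated convergence and an identification of the limit. The direct method is then applied to each of the two problems, and a further argument in four steps gives convergence.

We instead subtract the equations for two states and test the difference with their *sum*. This gives a scalar linear equation for the difference of the energies, with a coefficient that is at least one. Uniqueness and a global Lipschitz estimate follow together. No compactness argument for the states and no pointwise convergence argument is then needed, and a single passage to the limit proves both existence statements and the convergence statement. It also gives strong rather than weak convergence, and it requires no upper bound on the control.

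Several ingredients have precedents. Our existence argument for (1.1) is that of [4], and our identity is a quantitative version of their energy comparison, for two different coefficients. Its infinitesimal counterpart appears in the treatment of the linearized equation in [7, Proposition 4.2 and Corollary 4.3]; see also [8, Lemma 2.2]. The passage to the limit follows the usual pattern of $\Gamma$-convergence [2]. Our contribution is the observation that the identity for two states can replace the whole analysis of the control-to-state map in [6].

Section 2 contains the complete proof of the main theorem. In Section 3 we recover the differentiability theorem and both optimality systems of [6]. The appendix comments on two details of the original argument. We do not revisit the Newton method or the discretization.

## 2 Optimal Control Problem: Existence and Approximation of Solutions

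The problem under consideration is

$$
\begin{aligned}
\text{Minimize}\quad & J(y,u):=F(y)+\frac\lambda2\|u\|_{H^1}^2,\qquad F(y):=\int_\Omega\varphi(x,y(x))\,dx,\\
\text{subject to}\quad & (1.1)\ \text{ and }\ u\in U_{\rm ad}:=\{v\in H^1(\Omega): u_a\le v\le u_b\text{ a.e.}\}.
\end{aligned}\tag{P}
$$

The next two assumptions are in force throughout.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^N$, $1\le N\le3$, is bounded and of class $C^{1,1}$, and $\lambda>0$. The functions $f,b\in L^\infty(\Omega)$ are nonnegative. The bound $u_a\in L^\infty(\Omega)$ and the measurable bound $u_b$ satisfy $u_0\le u_a\le u_b\le\infty$ for a constant $u_0>0$.

**Assumption 2.2.** The integrand $\varphi$ is measurable in $x$. For $x$ outside a fixed null set it is $C^2$ in $y$, and $\varphi,\varphi_y,\varphi_{yy}$ are bounded on bounded $y$-intervals, uniformly in $x$.

These assumptions cover the setting of [6]. There, in addition, $f$ and $b$ have positive lower bounds, $b\in W^{1,\infty}(\Omega)$, $u_a,u_b\in C(\overline\Omega)$, and $\varphi_{yy}$ is locally Lipschitz in $y$.

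We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the $L^2$ inner product. The exponent $q\in[2,\infty)$ is arbitrary. Regularity, convergence and differentiability in $W^{2,q}(\Omega)$ for $1\le q<2$ follow from the case $q=2$. Constants $C$ depend only on the data and on $q$, unless they bound a given sequence.

For $g\in L^2(\Omega)$, let $Gg\in H_0^1(\Omega)$ be the weak solution of $-\Delta y=g$. We use the following classical facts.

- The operator $G$ is self-adjoint on $L^2(\Omega)$, and $g\ge0$ implies $Gg\ge0$ [5, Theorem 8.1].
- The estimate $\|Gg\|_{W^{2,q}}\le C\|g\|_q$ holds for $g\in L^q(\Omega)$ [5, Theorem 9.15 and Lemma 9.17].
- The embeddings $H^2(\Omega)\hookrightarrow L^\infty(\Omega)$ and $H^1(\Omega)\hookrightarrow L^4(\Omega)$ are continuous, and $H^1(\Omega)\hookrightarrow L^2(\Omega)$ is compact.

### 2.1 Stability of the Control-to-State Map

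We study the state equation for all controls in

$$
U:=\{u\in L^2(\Omega):u\ge u_0/2\text{ a.e.}\}.
$$

**Definition 2.3.** A *state* for $u\in U$ is a weak solution of (1.1), that is, a function $y\in H_0^1(\Omega)$ with

$$
y=G\Bigl(\frac{f}{u+b\,\|\nabla y\|_2^2}\Bigr).
$$

The fraction lies between $0$ and $2\|f\|_\infty/u_0$. Hence every state belongs to $W^{2,q}(\Omega)$ and satisfies

$$
0\le-\Delta y\le C,\qquad 0\le y\le C. \tag{2.1}
$$

By Assumption 2.2, $F$ is therefore bounded and $L^2$-Lipschitz on the set of all states.

**Proposition 2.4.** *Each $u\in U$ has exactly one state $S(u)$, and*

$$
\|S(v)-S(u)\|_{W^{2,q}}\le C\,\|v-u\|_2^{2/q}\qquad\text{for all }u,v\in U. \tag{2.2}
$$

*Proof.* The map $s\mapsto f/(u+bs)$ is bounded and Lipschitz from $[0,\infty)$ to $L^\infty(\Omega)$. So the function $s\mapsto\|\nabla G(f/(u+bs))\|_2^2$ is continuous, bounded and nonnegative. By the intermediate value theorem it has a fixed point $s$, and then $G(f/(u+bs))$ is a state.

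Now let $y$ and $z$ be any states for $u$ and $v$, respectively, and put

$$
s:=\|\nabla y\|_2^2,\qquad t:=\|\nabla z\|_2^2,\qquad k:=\frac{f}{(u+bs)(v+bt)} .
$$

Then $0\le k\le C$, and subtracting the two state equations gives

$$
\Delta(z-y)=k\,\bigl(v-u+b\,(t-s)\bigr). \tag{2.3}
$$

Test (2.3) with $y+z$. Since $(\nabla(z-y),\nabla(y+z))=t-s$, we obtain

$$
\bigl[\,1+\bigl(k(y+z),b\bigr)\bigr]\,(t-s)=-\bigl(k(y+z),\,v-u\bigr). \tag{2.4}
$$

The square bracket is at least $1$ because $k,y,z,b\ge0$. Thus (2.1) implies

$$
|t-s|\le C\|v-u\|_2, \tag{2.5}
$$

and (2.3) gives $\|\Delta(z-y)\|_2\le C\|v-u\|_2$. Since also $|\Delta(z-y)|\le C$ by (2.1),

$$
\|z-y\|_{W^{2,q}}^q\le C\|\Delta(z-y)\|_q^q\le C\|\Delta(z-y)\|_2^2\le C\|v-u\|_2^2 .
$$

The choice $v=u$ proves uniqueness, and the general case is (2.2). ∎

### 2.2 Minimizers and Their Moreau-Yosida Approximation

We recall the approximation from [6, Section 3.3]. For $\varepsilon>0$, let $\eta_\varepsilon\in C^1(\mathbb R)$ satisfy

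$$
0\le\eta_\varepsilon'\le1,\qquad \eta_\varepsilon(t)=0\ \text{ for }t<-\varepsilon,\qquad\eta_\varepsilon(t)=t\ \text{ for }t>\varepsilon .
$$

The convexity and $C^3$ regularity assumed in [6] will not be needed. Set $\eta_0(t):=t_+=\max\{t,0\}$. For $u\in L^2(\Omega)$ and $\varepsilon\ge0$, define

$$
T_\varepsilon u:=u_a+\eta_\varepsilon(u-u_a),\qquad d(u):=\frac12\int_\Omega(u_a-u)_+^2+(u-u_b)_+^2\,dx .
$$

The functional $d$ is finite and continuous on $L^2(\Omega)$. For $\varepsilon>0$, the penalized problem is

$$
\text{Minimize}\quad J(y,u)+\frac1\varepsilon\,d(u)\quad\text{subject to}\quad y=S(T_\varepsilon u),\quad u\in H^1(\Omega). \tag{P$_\varepsilon$}
$$

The functions $\eta_\varepsilon$ and $\eta_0$ are nonnegative and $1$-Lipschitz. They agree outside $[-\varepsilon,\varepsilon]$, and both map this interval into $[0,\varepsilon]$. Consequently,

$$
T_\varepsilon u\in U,\qquad |T_\varepsilon u-T_\varepsilon v|\le|u-v|,\qquad |T_\varepsilon u-T_0u|\le\varepsilon,\qquad T_0=\mathrm{id}\ \text{ on }U_{\rm ad}. \tag{2.6}
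$$

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold.*

1. *If $U_{\rm ad}\ne\emptyset$, then (P) has a global minimizer.*
2. *For every $\varepsilon>0$, problem (P$_\varepsilon$) has a global minimizer.*
3. *Let $U_{\rm ad}\neq\emptyset$ and $\varepsilon_n\searrow0$, and let $(y_n,u_n)$ be any global minimizers of (P$_{\varepsilon_n}$). Then a subsequence converges to a global minimizer of (P), strongly in $W^{2,q}(\Omega)\times H^1(\Omega)$ for every finite $q$.*

*All of these optimal states lie in $H_0^1(\Omega)\cap W^{2,q}(\Omega)$ for every finite $q$.*

*Proof.* The regularity of the states was noted before (2.1). Put $\pi_\varepsilon:=d/\varepsilon$ for $\varepsilon>0$. Let $\pi_0$ equal $0$ on $U_{\rm ad}$ and $+\infty$ elsewhere. For $\varepsilon\ge0$ and $u\in H^1(\Omega)$, set

$$
j_\varepsilon(u):=F(S(T_\varepsilon u))+\frac\lambda2\|u\|_{H^1}^2+\pi_\varepsilon(u),\qquad\beta_\varepsilon:=\inf_{H^1(\Omega)} j_\varepsilon .
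$$

Minimizing $j_\varepsilon$ is problem (P$_\varepsilon$) if $\varepsilon>0$, and problem (P) if $\varepsilon=0$.

We treat the three statements together. For statements 1 and 2, fix $\varepsilon=0$ or $\varepsilon>0$, respectively, set $\varepsilon_n:=\varepsilon$, and let $(u_n)$ be a minimizing sequence for $j_\varepsilon$ with finite values. For statement 3, set $\varepsilon:=0$ and use the given $\varepsilon_n$ and $u_n$.

In every case $\beta_\varepsilon$ is finite, since $F\circ S$ is bounded, and $j_{\varepsilon_n}(u_n)=\beta_{\varepsilon_n}+o(1)$. Moreover, (2.2) and (2.6) show that $v_n\to v$ in $L^2(\Omega)$ implies

$$
S(T_{\varepsilon_n}v_n)\to S(T_\varepsilon v)\ \text{ in }W^{2,q}(\Omega),\qquad F(S(T_{\varepsilon_n}v_n))\to F(S(T_\varepsilon v)). \tag{2.7}
$$

**Step (1): Upper bound.** Let $v\in H^1(\Omega)$ satisfy $\pi_\varepsilon(v)<\infty$. Then $\pi_{\varepsilon_n}(v)=\pi_\varepsilon(v)$ for all $n$. Applying (2.7) with $v_n=v$ gives $\beta_{\varepsilon_n}\le j_{\varepsilon_n}(v)\to j_\varepsilon(v)$. Taking the infimum over $v$, we find

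$$
\limsup_{n\to\infty}j_{\varepsilon_n}(u_n)\le\beta_\varepsilon. \tag{2.8}
$$

**Step (2): Passage to the limit.** By (2.8) and the boundedness of $F\circ S$, both $\|u_n\|_{H^1}$ and $\pi_{\varepsilon_n}(u_n)$ are bounded. Pass to a subsequence such that $u_n\rightharpoonup\bar u$ in $H^1(\Omega)$. Then $u_n\to\bar u$ in $L^2(\Omega)$, so $d(u_n)\to d(\bar u)$.

It follows that $\pi_\varepsilon(\bar u)\le\liminf\pi_{\varepsilon_n}(u_n)$. This is immediate for $\varepsilon>0$. For $\varepsilon=0$ it holds because $d(u_n)\le C\varepsilon_n\to0$, whence $\bar u\in U_{\rm ad}$. Weak convergence also gives

$$
\|u_n\|_{H^1}^2=\|\bar u\|_{H^1}^2+\|u_n-\bar u\|_{H^1}^2+o(1).
$$

Combining these two facts with (2.7) and (2.8), we arrive at

$$
j_\varepsilon(\bar u)+\frac\lambda2\limsup_{n\to\infty}\|u_n-\bar u\|_{H^1}^2\le\limsup_{n\to\infty}j_{\varepsilon_n}(u_n)\le\beta_\varepsilon\le j_\varepsilon(\bar u).
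$$

Hence $\bar u$ minimizes $j_\varepsilon$, and $u_n\to\bar u$ in $H^1(\Omega)$. The states converge by (2.7). ∎

## 3 Optimality System

The proof of the main theorem is now complete. In [6, Section 3.1], the differentiability of $S$ rests on the solvability of a linearized nonlocal equation, the open mapping theorem and the implicit function theorem. We show that it can be read off from (2.3) and (2.4).

### 3.1 An Explicit Derivative of the Control-to-State Map

For $u,v\in U$, let $y,z,k$ be as in the proof of Proposition 2.4, and define

$$
w:=\frac{k(y+z)}{1+(k(y+z),b)},\qquad D(u,v)h:=-G\bigl[k\,\bigl(h-(w,h)\,b\bigr)\bigr].
$$

Since $k$ and $w$ are uniformly bounded, $D(u,v)$ is a bounded linear operator from $L^q(\Omega)$ to $H^1_0(\Omega)\cap W^{2,q}(\Omega)$. Equation (2.4) says that $t-s=-(w,v-u)$, so (2.3) becomes

$$
S(v)-S(u)=D(u,v)(v-u). \tag{3.1}
$$

Differentiability is thereby reduced to the continuity of $D$. This is Carathéodory's approach to derivatives; see [1].

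**Theorem 3.1.** *Set $S'(u):=D(u,u)$. For $u,v\in U\cap L^{2q}(\Omega)$ and $h\in L^{2q}(\Omega)$,*

$$
\|S(v)-S(u)-S'(u)(v-u)\|_{W^{2,q}}\le C\|v-u\|_{2q}^2, \tag{3.2}
$$

$$
\|S'(v)h-S'(u)h\|_{W^{2,q}}\le C\|v-u\|_{2q}\|h\|_{2q}. \tag{3.3}
$$

*In particular, $S$ is continuously Fréchet differentiable from the open set $\{u\in L^\infty(\Omega):\operatorname{ess\,inf}u>u_0/2\}$ into $H_0^1(\Omega)\cap W^{2,q}(\Omega)$. This set contains every bounded $u\ge u_a$.*

*Proof.* Take a second pair $\tilde u,\tilde v\in U\cap L^{2q}(\Omega)$, mark the associated quantities with a tilde, and put $\rho:=\|u-\tilde u\|_{2q}+\|v-\tilde v\|_{2q}$.

The function $(\xi,\zeta)\mapsto1/(\xi\zeta)$ is Lipschitz on $[u_0/2,\infty)^2$. Together with (2.5), this gives $\|k-\tilde k\|_{2q}\le C\rho$. By (2.2) with $q=2$, we also have $\|y-\tilde y\|_2+\|z-\tilde z\|_2\le C\rho$. The functions $k,y,z$ are uniformly bounded and the denominator of $w$ is at least $1$, so $\|w-\tilde w\|_2\le C\rho$.

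Apply Hölder's inequality to the argument of $G$ in

$$
D(u,v)h-D(\tilde u,\tilde v)h=-G\bigl[(k-\tilde k)\bigl(h-(w,h)\,b\bigr)-(w-\tilde w,h)\,\tilde k\,b\bigr].
$$

This bounds the $W^{2,q}$ norm of the left-hand side by $C\rho\|h\|_{2q}$. Comparing $D(u,v)$ with $D(u,u)$ and using (3.1) yields (3.2). Comparing $D(v,v)$ with $D(u,u)$ yields (3.3). ∎

### 3.2 First-Order Conditions for Both Problems

Given $u\in U$, let $y=S(u)$ and $k=f/(u+b\|\nabla y\|_2^2)^2$. The adjoint equation of [6] reads

$$
-\Delta p-2\,(bk,p)\,\Delta y=-\varphi_y(\cdot,y),\qquad p\in H_0^1(\Omega). \tag{3.4}
$$

**Lemma 3.2.** *Equation (3.4) has exactly one solution $p$, and $p\in W^{2,q}(\Omega)$ for every finite $q$. If $u,v\in U\cap L^4(\Omega)$, then*

$$
\bigl|F(S(v))-F(S(u))-(kp,v-u)\bigr|\le C\|v-u\|_4^2. \tag{3.5}
$$

*Proof.* Put $r:=-G\varphi_y(\cdot,y)\in W^{2,q}(\Omega)$. Then (3.4) is equivalent to $p+2(bk,p)\,y=r$, which we solve by the Sherman-Morrison calculation. Taking the inner product with $bk$ determines $(bk,p)$, because $(bk,y)\ge0$. The only candidate is therefore

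$$
p=r-\frac{2\,(bk,r)}{1+2\,(bk,y)}\,y,
$$

and substitution shows that it is a solution.

For the pair $(u,u)$ we have $w=2ky/(1+2(bk,y))$, so $kp=kr-(bk,r)\,w$. Since $G$ is self-adjoint,

$$
\bigl(\varphi_y(\cdot,y),S'(u)h\bigr)=(kr,h)-(bk,r)(w,h)=(kp,h).
$$

For $z=S(v)$, Taylor's theorem and (2.1) give

$$
|F(z)-F(y)-(\varphi_y(\cdot,y),z-y)|\le C\|z-y\|_2^2 .
$$

Now (3.5) follows from (2.2) and (3.2) with $q=2$. ∎

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold.*

1. *Let $(y,u)$ be a local minimizer of (P), and let $p$ be the solution of (3.4). Then*
$$
\lambda\,(u,v-u)_{H^1}+(kp,v-u)\ge0\qquad\text{for all }v\in U_{\rm ad}.
$$
2. *Let $(y,u)$ be a local minimizer of (P$_\varepsilon$), and form $k$ and $p$ with $T_\varepsilon u$ in place of $u$. Then, for all $v\in H^1(\Omega)$,*
$$
\lambda\,(u,v)_{H^1}+\bigl(kp\,\eta_\varepsilon'(u-u_a),v\bigr)+\frac1\varepsilon\bigl((u-u_b)_+-(u_a-u)_+,v\bigr)=0 .
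$$

*Proof.* For statement 1, the control $u+\tau(v-u)$ is admissible for $0\le\tau\le1$. By (3.5) and $H^1(\Omega)\hookrightarrow L^4(\Omega)$, the left-hand side of the inequality is the right derivative of $j_0(u+\tau(v-u))$ at $\tau=0$. It is therefore nonnegative.

For statement 2, the quotients $(T_\varepsilon(u+\tau v)-T_\varepsilon u)/\tau$ are dominated by $|v|\in L^4(\Omega)$. They converge pointwise, and hence in $L^4(\Omega)$, to $\eta_\varepsilon'(u-u_a)v$ as $\tau\to0$. Apply (3.5) to $T_\varepsilon u$ and $T_\varepsilon(u+\tau v)$, and note that $t\mapsto\frac12t_+^2$ has the Lipschitz derivative $t_+$. The left-hand side of the equation is then the derivative of $j_\varepsilon(u+\tau v)$ at $\tau=0$, which vanishes. ∎

The proof uses local optimality only along line segments of controls, so the choice of norm in the definition of a local minimizer is immaterial.

## Appendix: Comments on the Original Argument

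**The admissible set.** The conditions $\lambda>0$ and $U_{\rm ad}\ne\emptyset$ are used tacitly in [6]. The second is necessary for statements 1 and 3 of Theorem 2.5, since both assert that (P) has a solution. It is not automatic: it fails if $u_a=u_b$ is continuous but not in $H^1(\Omega)$.

**The comparison of optimal values.** The convergence proof in [6, Section 3.3] derives $\beta_\varepsilon\le\beta_0$ by inserting a solution $(\bar y,\bar u)$ of (P) into (P$_\varepsilon$). This pair need not be feasible for (P$_\varepsilon$).

Indeed, a convex cut-off satisfies $\eta_\varepsilon(t)\ge t_+$, and its differentiability at zero then forces $\eta_\varepsilon(0)>0$. So $T_\varepsilon\bar u\ne\bar u$ whenever $\bar u=u_a$ on a set of positive measure. For $f>0$, a state determines its control through $u=-f/\Delta y-b\|\nabla y\|_2^2$, and therefore $S(T_\varepsilon\bar u)\ne\bar y$. Step (1) of our proof uses the feasible state $S(T_{\varepsilon_n}v)$ and needs only the asymptotic inequality (2.8).

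Another remedy is to cut off at $u_a/2$ instead of $u_a$. We recall this choice from the journal version of [6], although we have not checked it against that text. The proof of Theorem 2.5 covers this variant unchanged, because it uses $T_\varepsilon$ only through (2.6).

## References

[1] S. Arora, H. Browne, D. Daners. An alternative approach to Fréchet derivatives. *J. Aust. Math. Soc.*, published online 2020.

[2] G. Dal Maso. *An Introduction to Γ-Convergence.* Birkhäuser, 1993.

[3] M. Delgado, G. M. Figueiredo, I. Gayte, C. Morales-Rodrigo. An optimal control problem for a Kirchhoff-type equation. *ESAIM Control Optim. Calc. Var.* 23 (2017), 773–790.

[4] G. M. Figueiredo, C. Morales-Rodrigo, J. R. Santos Júnior, A. Suárez. Study of a nonlinear Kirchhoff equation with non-homogeneous material. *J. Math. Anal. Appl.* 416 (2014), 597–608.

[5] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, 1983.

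[6] M. Hashemi, R. Herzog, T. M. Surowiec. Optimal control of the Kirchhoff equation. arXiv:2112.01067, December 2021. Journal version: Optimal control of the stationary Kirchhoff equation, *Comput. Optim. Appl.*, 2023.

[7] C. S. Z. Redwan, J. R. Santos Júnior, A. Suárez. Existence and uniqueness of solution for a nonhomogeneous nonlocal problem. arXiv:1701.00267, 2017.

[8] J. R. Santos Júnior. Multiplicity for nonhomogeneous Kirchhoff equations with a prescribed source. arXiv:2612.13940, 2026.
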